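\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\rad}{rad}

\title{A short proof of the local radius of optimality\\
for linear modifications of the constraint matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear program with constraint matrix $A+\lambda D$ and a basis that is optimal at $\lambda=0$. Derval, Miftari, Ernst and Louveaux give an explicit interval of values of $\lambda$ on which this basis stays optimal, whether or not it is degenerate. We give a shorter proof of their theorem, with the same hypotheses and the same constants. The proof writes a primal and a dual solution as power series and compares their entries with geometric series. It needs one bound on the powers of a matrix, and no formula or estimate for an inverse that depends on $\lambda$. It also shows that the optimal solution and the bound on the objective persist through singularities of the basis matrix, and it extends to conditions that vanish to any order at $\lambda=0$.
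\end{abstract}

\section{Introduction}\label{sec:intro}

A parameter of a linear model, such as an efficiency or a capacity, often enters many coefficients of the constraint matrix at once. After solving the model for a nominal value, one would like to know how far the parameter can move before the optimal basis has to change. For a change of the costs or of the right-hand side, a ratio test gives the answer. For a change of the matrix, the quantities to be tested are rational functions of the parameter, possibly of high degree, and an explicit sufficient condition is useful.

The problems in question have the form
\begin{equation}
\begin{aligned}
    \mathcal{P}(\lambda)\equiv\min\ & c^{\top}x\\
    \text{s.t.}\ & (A+\lambda D)x=b,\quad x\ge 0,
\end{aligned}
\end{equation}
with $A,D\in\mathbb{R}^{m\times n}$ and optimal value $o^*(\lambda)$. Fix a basis $B$ with complement $N$, and let the subscripts $B$ and $N$ select the corresponding columns or entries. The basic solution and the row vector of reduced costs are
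\begin{equation}
    x_B(\lambda)=(A_B+\lambda D_B)^{-1}b,\qquad
    r(\lambda)=c_N^{\top}-c_B^{\top}(A_B+\lambda D_B)^{-1}(A_N+\lambda D_N).
\end{equation}
As in the simplex method, $B$ is called \emph{optimal} for $\mathcal{P}(\lambda)$ if $A_B+\lambda D_B$ is invertible, $x_B(\lambda)\ge0$ and $r(\lambda)\ge0$. In that case, $o^*(\lambda)=c_B^{\top}x_B(\lambda)$. Each of these $n$ scalar inequalities is called a \emph{condition}.

\subsection{Related work}

\citet{DMEL} develop warm-starting methods for $\mathcal{P}(\lambda)$ from a low-rank factorization of $D_B$. Their main theoretical result, Theorem~2 of their paper, certifies that $B$ is optimal up to an explicit \emph{local radius of optimality}. (Their two other theorems are short applications of the Woodbury formula and of a dimension count.) The radius and its ingredients are theirs: the low-rank factors, the reduction to Krylov subspaces, the diagonal scalings and the quadratic equation. Their proof, the only one we know, expresses each condition through inverses that depend on $\lambda$, reduces the order of these inverses twice, and then applies the Neumann bound.

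The use of power series in this problem is classical. \citet{Freund} derives the Taylor series of the primal and dual basic solutions and treats degeneracy with a lexicographic test; the series in our proof are his. \citet{Jeroslow} runs the simplex method over a field of rational functions, and \citet{Filar} use Laurent series instead. Bounding a series term by term by a geometric one is Cauchy's method of majorants, a standard tool of perturbation theory \citep[Chapter~II]{Kato}.

Other works address neighboring questions. \citet{Zuidwijk} describes the validity of a basis through eigenvalue problems, and \citet{Hladik} tests its stability under interval data. Over a whole range of $\lambda$, \citet{DELM} bound $o^*(\lambda)$, and \citet{Boveroux} show that minimizing or maximizing it is NP-hard.

\subsection{Our contribution}

We prove the theorem of \citet{DMEL} by expanding in powers of $\lambda$ before any reduction is made. The reductions then act on powers of matrices, where they are immediate and need no invertibility assumption.
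\begin{itemize}
    \item Section~\ref{sec:radius} contains the complete proof, for both directions of $\lambda$, every factorization and every choice of scalings, followed by the bound on the objective. Appendix~\ref{app:bounded} covers bounded variables.
    \item Section~\ref{sec:extensions} reads two extensions off the same proof, one for singular basis matrices and one for degenerate conditions.
\end{itemize}
No result of the works cited above is assumed.

\section{Local radius of optimality}\label{sec:radius}

This section recalls the definition of the radius, in the notation of \citet{DMEL}, and proves its validity. Throughout, $B$ is optimal for $\mathcal{P}(0)$. We write $\lvert\cdot\rvert_1$ and $\lvert\cdot\rvert_\infty$ for the usual vector norms and $\lVert\cdot\rVert_\infty$ for the matrix norm induced by the latter, and we set $1/0=+\infty$ and $0^0=1$.

\subsection{Data of a condition}

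Take any factorization $D_B=UV^{\top}$ with $U,V\in\mathbb{R}^{m\times\rho}$, and let
\begin{equation}
\begin{aligned}
    \hat U&=A_B^{-1}U, & E&=A_B^{-1}D_B=\hat UV^{\top}, & C&=V^{\top}\hat U,\\
    \dot x_B&=-Ex_B(0), & G&=EA_B^{-1}A_N-A_B^{-1}D_N,\\
    w_x&=V^{\top}\dot x_B, & w_c&=\hat U^{\top}c_B.
\end{aligned}
\end{equation}
Table~\ref{tab:data} attaches five quantities $(\delta,\dot\delta,K,\xi,\zeta)$ to each condition and to the objective. Every condition has $\delta\ge0$.

\begin{table}[ht]
\centering
\caption{Data of the conditions and of the objective; $e_i$ and $e_j$ are unit vectors.}\label{tab:data}
\begin{tabular}{lccccc}
    \toprule
    & $\delta$ & $\dot\delta$ & $K$ & $\xi$ & $\zeta$\\
    \midrule
    Basic variable $i\in B$ & $(x_B(0))_i$ & $(\dot x_B)_i$ & $C$ & $\hat U^{\top}e_i$ & $w_x$\\
    Reduced cost $j\in N$ & $(r(0))_j$ & $c_B^{\top}Ge_j$ & $C^{\top}$ & $V^{\top}Ge_j$ & $w_c$\\
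    Objective & $o^*(0)$ & $c_B^{\top}\dot x_B$ & $C$ & $w_c$ & $w_x$\\
    \bottomrule
\end{tabular}
\end{table}

For each of them, let the columns of $Q$ form an orthonormal basis of $\operatorname{span}\{\zeta,K\zeta,\dots,K^{\rho-1}\zeta\}$, and choose a positive diagonal matrix $\Omega$ of matching order. These choices may vary from one condition to the next. Set
\begin{equation}
    \gamma=\lVert\Omega^{-1}Q^{\top}KQ\Omega\rVert_\infty,\qquad
    a=\lvert\Omega Q^{\top}\xi\rvert_1\,\lvert\Omega^{-1}Q^{\top}\zeta\rvert_\infty,
\end{equation}
with $a=\gamma=0$ when $\zeta=0$.

\subsection{Bounding the coefficients}

The constants $a$ and $\gamma$ enter the proof through a single estimate.

\begin{proposition}\label{prop:powers}
    For every $k\ge0$, $\lvert\xi^{\top}K^k\zeta\rvert\le a\gamma^k$. Moreover, $\lvert K^k\zeta\rvert_\infty=\mathcal{O}(\gamma^k)$.
\end{proposition}
\begin{proof}
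    One of the $\rho+1$ vectors $\zeta,\dots,K^\rho\zeta$ is a combination of its predecessors and, on multiplying by $K$, so is every later one. All the vectors $K^k\zeta$ thus lie in the range of $Q$, say $K^k\zeta=Q\Omega v_k$. Then $v_0=\Omega^{-1}Q^{\top}\zeta$ and $v_{k+1}=\Omega^{-1}Q^{\top}KQ\Omega v_k$, so $\lvert v_k\rvert_\infty\le\gamma^k\lvert v_0\rvert_\infty$. Both claims follow, since $\lvert\xi^{\top}Q\Omega v_k\rvert\le\lvert\Omega Q^{\top}\xi\rvert_1\lvert v_k\rvert_\infty$.
\end{proof}

\subsection{Radius of the basis}

Let $q(t)=(1-\gamma t)(\delta+\dot\delta t)-at^2$. The radius of a condition is
\begin{equation*}
    \rad(\delta,\dot\delta,a;\gamma)=
    \begin{cases}
        0 & \text{if $\delta=0>\dot\delta$, or $\delta=\dot\delta=0<a$},\\
        1/\gamma & \text{if $\delta=\dot\delta=a=0$},\\
        \min\big(\{1/\gamma\}\cup\{t>0: q(t)=0\}\big) & \text{otherwise}.
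    \end{cases}
\end{equation*}
In the second case $q$ is identically zero. In the third, its lowest nonzero coefficient is positive, so $q$ is nonnegative up to its first positive root. Hence
\begin{equation}
    0\le t<\rad(\delta,\dot\delta,a;\gamma)
    \quad\Longrightarrow\quad
    \gamma t<1\quad\text{and}\quad \delta+\dot\delta t-\frac{at^2}{1-\gamma t}\ge0. \label{eq:rad}
\end{equation}
For a sign $\sigma\in\{+,-\}$, let $R^\sigma$ be the minimum of $\rad(\delta,\sigma\dot\delta,a;\gamma)$ over the $n$ conditions. Let $\eta^\sigma$ be the least $t>0$ for which $I_\rho+\sigma tC$ is singular, or $+\infty$ if there is no such $t$. Thus $\eta^+$ is the least value of $-1/\mu$ over the real eigenvalues $\mu<0$ of $C$.

\begin{theorem}[{\citealp[Theorem~2]{DMEL}}]\label{thm:radius}
    Let $B$ be optimal for $\mathcal{P}(0)$, let $\sigma\in\{+,-\}$ and let $\Delta^\sigma=\min(\eta^\sigma,R^\sigma)$. Then $B$ is optimal for $\mathcal{P}(\lambda)$ whenever $\lambda=\sigma t$ with $0\le t<\Delta^\sigma$.
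\end{theorem}
\begin{proof}
    Define
    \begin{equation}
        x=x_B(0)+\lambda\sum_{k\ge0}(-\lambda E)^k\dot x_B,\qquad
        u^{\top}=\sum_{k\ge0}c_B^{\top}(-\lambda E)^k,\qquad
        s=r(0)+\lambda u^{\top}G, \label{eq:series}
    \end{equation}
    omitting $u$ and $s$ throughout if $N$ is empty. Since $E^{k+1}=\hat UC^kV^{\top}$,
    \begin{equation}
        E^{k+1}\dot x_B=\hat UC^kw_x,\qquad
        c_B^{\top}E^{k+1}=\big((C^{\top})^kw_c\big)^{\top}V^{\top}. \label{eq:terms}
    \end{equation}
    By Proposition~\ref{prop:powers} and~\eqref{eq:rad}, both series therefore converge, and each entry of $x$ or $s$, written with the data of its condition, is
    \begin{equation}
        \delta+\dot\delta\lambda-\lambda^2\sum_{k\ge0}(-\lambda)^k\,\xi^{\top}K^k\zeta
        \ \ge\ \delta+\sigma\dot\delta t-\frac{at^2}{1-\gamma t}\ \ge\ 0. \label{eq:entry}
    \end{equation}

    It remains to identify $x$ and $s$. The series telescope: $(I_m+\lambda E)x=(I_m+\lambda E)x_B(0)+\lambda\dot x_B=x_B(0)$ and $u^{\top}(I_m+\lambda E)=c_B^{\top}$. Also, $A_B^{-1}(A_N+\lambda D_N)=(I_m+\lambda E)A_B^{-1}A_N-\lambda G$ by the definition of $G$. With $y^{\top}=u^{\top}A_B^{-1}$, these three equalities give
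    \begin{equation}
        (A_B+\lambda D_B)x=b,\qquad
        y^{\top}(A_B+\lambda D_B)=c_B^{\top},\qquad
        c_N^{\top}-y^{\top}(A_N+\lambda D_N)=s. \label{eq:certificate}
    \end{equation}

    Finally, if $(A_B+\lambda D_B)v=0$, then $v=-\lambda\hat UV^{\top}v$, and so $(I_\rho+\lambda C)V^{\top}v=0$. As $t<\eta^\sigma$, this forces $V^{\top}v=0$ and then $v=0$. The basis matrix is thus invertible, and~\eqref{eq:certificate} shows that $x_B(\lambda)=x\ge0$ and $r(\lambda)=s\ge0$.
\end{proof}

The same series gives the bound on the objective.

\begin{corollary}[{\citealp[Corollary~1]{DMEL}}]\label{cor:objective}
    Let $a_o$ and $\gamma_o$ be the constants of the objective. If $\lambda$ is as in Theorem~\ref{thm:radius} and $\gamma_o\lvert\lambda\rvert<1$, then
    \begin{equation}
        \lvert o^*(\lambda)-o^*(0)-\lambda c_B^{\top}\dot x_B\rvert\le\frac{a_o\lambda^2}{1-\gamma_o\lvert\lambda\rvert}. \label{eq:objective}
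    \end{equation}
\end{corollary}
\begin{proof}
    We have $o^*(\lambda)=c_B^{\top}x$. By~\eqref{eq:series} and~\eqref{eq:terms}, the left-hand side equals $\lambda^2\lvert\sum_{k\ge0}(-\lambda)^kw_c^{\top}C^kw_x\rvert$, and $\lvert w_c^{\top}C^kw_x\rvert\le a_o\gamma_o^k$ by Proposition~\ref{prop:powers}.
\end{proof}

\subsection{Discussion}

Both proofs rest on the invariance of a Krylov subspace, a scaled norm and a geometric series, as the form of $a$ and $\gamma$ suggests. The saving lies in the steps that link these ingredients to the linear program.

\citet{DMEL} work with three inverses that depend on $\lambda$: those of $I_m+\lambda E$, of $I_\rho+\lambda K$ and of the restriction of the latter to the Krylov subspace. Their Theorem~1 and Lemma~1 relate the existence of the first two by Sylvester's determinant identity. Their Lemma~3 expands the first inverse twice, for the basic solution and again for the reduced costs, and converts the remainders to the second inverse. Their Lemma~4 shows that the third inverse exists, converts the second to the third, and bounds it. Here, the identity $(\hat UV^{\top})^{k+1}=\hat U(V^{\top}\hat U)^kV^{\top}$ and Proposition~\ref{prop:powers} replace the expansions and conversions, and invertibility is checked once, at the end. Their Lemma~5 also proves that $\rad$ is the largest radius for which~\eqref{eq:rad} holds, a fact that the theorem does not need.

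\section{Singular and degenerate bases}\label{sec:extensions}

This section gives two consequences of the proof that go beyond the statement of Theorem~\ref{thm:radius}.

\subsection{Singular basis matrices}

The assumption $t<\eta^\sigma$ was used only in the last paragraph of the proof. It can be dropped if one asks for an optimal solution rather than an invertible basis matrix, and the eigenvalues of $C$ are then not needed.

\begin{corollary}\label{cor:singular}
    Suppose that $N$ is nonempty, and let $\lambda=\sigma t$ with $0\le t<R^\sigma$. The vector $x$ of~\eqref{eq:series}, completed by zeros on $N$, is an optimal solution of $\mathcal{P}(\lambda)$, and~\eqref{eq:objective} holds if $\gamma_ot<1$.
\end{corollary}
\begin{proof}
    Equations~\eqref{eq:entry} and~\eqref{eq:certificate} still hold, so the completed vector is feasible. Every feasible $z$ satisfies $c^{\top}z=y^{\top}b+sz_N\ge y^{\top}b=c_B^{\top}x$. Hence $o^*(\lambda)=c_B^{\top}x$, and the proof of Corollary~\ref{cor:objective} applies.
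\end{proof}

The gain can be an arbitrarily large factor. For $0<\varepsilon<1/2$, consider
\begin{equation*}
    \min\ x_2+2x_3\quad\text{s.t.}\quad(1-\lambda/\varepsilon)x_1=0,\quad(1+\lambda)x_2+x_3=1,\quad x\ge0,
\end{equation*}
with $B=\{1,2\}$, $U=D_B$ and $V=I_2$. Then $C=\operatorname{diag}(-1/\varepsilon,1)$, $w_c=-w_x=e_2$ and $\gamma=1$. The three conditions have $(\delta,\dot\delta,a)=(0,0,0)$, $(1,-1,1)$ and $(1,1,1)$, with radii $1$, $1/2$ and $1/\sqrt2$. Thus $R^+=1/2$, whereas $\Delta^+=\eta^+=\varepsilon$.

\subsection{Degenerate conditions}

A condition with $\delta=\dot\delta=0<a$ has radius zero even if it holds near $\lambda=0$, a limitation pointed out by \citet[Appendix~B]{DMEL}. The sign of such a condition near $0$ is that of its first nonzero Taylor coefficient, which is the principle behind the test of \citet{Freund}. Since Proposition~\ref{prop:powers} bounds all the coefficients, it attaches a radius to this test.

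\begin{corollary}\label{cor:degenerate}
    Fix a condition and a sign $\sigma$, and write the left-hand side of~\eqref{eq:entry}, with $\lambda=\sigma t$, as $\sum_{k\ge0}\varphi_kt^k$. If its first nonzero coefficient $\varphi_\ell$ is positive, Theorem~\ref{thm:radius} remains true when the radius of this condition is replaced by the positive quantity $\rad(\varphi_\ell,\varphi_{\ell+1},a\gamma^\ell;\gamma)$.
\end{corollary}
\begin{proof}
    Proposition~\ref{prop:powers} gives $\lvert\varphi_{\ell+2+k}\rvert\le a\gamma^{\ell+k}$ for $k\ge0$. For $\gamma t<1$, the series is therefore at least $t^\ell\big(\varphi_\ell+\varphi_{\ell+1}t-a\gamma^\ell t^2/(1-\gamma t)\big)$, and~\eqref{eq:rad} applies to the expression in parentheses. The rest of the proof is unchanged.
\end{proof}

\section{Conclusion}

The local radius of \citet{DMEL} follows from one observation: beyond the first order, the Taylor coefficients of each basic variable and each reduced cost are bounded by $a,a\gamma,a\gamma^2,\dots$ Summing these bounds shows that the primal and dual series are feasible, and they then certify each other's optimality. The argument keeps the original constants, and the solution it constructs remains optimal where the basis matrix becomes singular.

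\appendix

\section{Bounded variables}\label{app:bounded}

\citet[Appendix~A]{DMEL} also state their result for bounds $\underline{x}\le x\le\overline{x}$, with the nonbasic variables held at their nominal values $x_N$. In this setting, put
\begin{equation*}
    x_B(0)=A_B^{-1}(b-A_Nx_N),\qquad h=-A_B^{-1}D_Nx_N,\qquad \dot x_B=h-Ex_B(0),
\end{equation*}
and keep the other definitions, including~\eqref{eq:series}. Telescoping now gives $(I_m+\lambda E)x=x_B(0)+\lambda h$, which is the required equation $(A_B+\lambda D_B)x=b-(A_N+\lambda D_N)x_N$. The equations for $y$ and $s$ are unchanged.

Each finite bound of a basic variable gives a condition $x_i-\underline{x}_i\ge0$ or $\overline{x}_i-x_i\ge0$. A nonbasic variable gives no condition if its bounds coincide. Otherwise it gives $s_j\ge0$ at its lower bound, $-s_j\ge0$ at its upper bound, and both if it is free. Each of these expressions has the form of the left-hand side of~\eqref{eq:entry}, where $\delta\ge0$ is its value at $\lambda=0$, and $\dot\delta$ and $\xi$ are those of Table~\ref{tab:data} up to a common sign. This sign does not affect $a$ or $\gamma$, so the proof of Theorem~\ref{thm:radius} applies. So does that of Corollary~\ref{cor:objective}, since the additional constant $c_N^{\top}x_N$ in the objective cancels in~\eqref{eq:objective}.

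\end{document}
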